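# Strategic Agents and the Utilitarian Cake Cutting Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mechanism that asks each agent for a normalised piecewise constant density and gives every point of the cake to the highest report. With sincere agents it can leave someone with nothing. We show that strategic agents who know each other's preferences make it approximately fair. For arbitrary preference densities, the expected utilities of every mixed equilibrium are envy free up to a factor of 2, and their Nash welfare is within a factor of $e^{2\omega}\approx1.745$ of the optimum, where $\omega e^{\omega}=1/e$. As the number of agents grows neither constant can be improved, even by selecting the best equilibrium. If every agent has the same preferences as some other agent, both factors are 1. Equilibria exist for piecewise constant preferences, provided that ties on cake valued by only one agent go to that agent.

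# 1 Introduction

## 1.1 To the Highest Bidder

A host who wants a cake to give as much pleasure as possible has an obvious plan: ask the guests what they like, and give each crumb to whoever likes it most. The plan has two faults. It is unfair, since a guest with broad tastes may be outdone everywhere, and it invites the guests to lie.

Ianovski [Ian12] found that for piecewise uniform preferences the second fault cures the first. There the plan becomes *Length Game*, in which agents claim pieces of cake and shorter claims are served first. If agents claim only cake that they value, its pure equilibria give the same utilities as the envy free, Pareto efficient mechanism of [CLPP13].

Is this an accident of uniform preferences? We let the agents have any densities and report any piecewise constant ones, and ask how much fairness their manipulation produces.

## 1.2 Outline of this Work

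Section 2 defines the game and Section 3 reviews earlier work. In Section 4 we construct equilibria and establish the properties that all equilibria share. Section 5 derives bounds on envy and Nash welfare and shows that they are tight. Section 6 concludes.

### 1.2.1 Our Contribution

Our main result is that, over all situations and numbers of agents, the largest factor by which a mixed equilibrium falls short of the optimal Nash welfare is exactly $e^{2\omega}$. The table gives this result and its companions. All entries concern expected utilities under complete information, and hold for every tie breaking rule.

| Setting | Quantity | Worst factor | Theorem |
|---|---|---|---|
| Mixed equilibria | Envy | $2$ | 2, 4 |
| Mixed equilibria | Nash welfare | $e^{2\omega}\approx1.745$ | 3, 4 |
| Mixed equilibria, every agent has a twin | Envy and Nash welfare | $1$ | 5 |
| Coarse correlated equilibria | Nash welfare | $e^{2/e}\approx2.087$ | 6 |

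The third row recovers the behaviour of Length Game for general preferences, as long as nobody's tastes are unique.

# 2 A Framework for Density Game

## 2.1 The Cake Cutting Situation

There are $n\ge2$ agents and the cake is $[0,1]$. Agent $i$ has a probability density $t_i$, and $u_i(X)=\int_Xt_i$. The agent *values* $x$ if $t_i(x)>0$, and is *hungry* if they value every point. Cake valued by exactly one agent is *uncontested*. An *allocation* is an $n$-tuple of disjoint measurable portions, and $|X|$ is the length of $X$.

Stretching the cake to length $L$ and dividing all densities by $L$ changes nothing, so in examples we use any convenient length.

## 2.2 The Mechanism

A *strategy* is a non-negative step function with integral 1. We call $s_i(x)$ the *bid* of agent $i$ at $x$.

**Mechanism 1 (Density Game).** Every agent $i$ submits a strategy $s_i$. Every point $x$ is allocated to an agent whose bid at $x$ is highest.

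Ties are broken by an arbitrary measurable rule, which may be random and may depend on the whole profile. With sincere agents and piecewise constant preferences, the allocation $A$ maximises $\sum_iu_i(A_i)$.

If each $s_i$ is uniform on a set $S_i$, then agent $i$ bids $1/|S_i|$ there, and the highest bid belongs to the shortest claim. Apart from the disposal of unclaimed cake, Length Game is therefore Density Game restricted to uniform strategies.

## 2.3 Behavioural Assumptions

Consider a random profile $(s_1,\dots,s_n)$, with bids jointly measurable in the point and the randomness. Write $U_i=\mathbb E\,u_i(A_i)$.

**Definition 1.** The profile is a *coarse correlated equilibrium* if no agent $i$ obtains more than $U_i$ in expectation by switching to a fixed strategy. It is an *equilibrium* if in addition the $s_i$ are independent.

Unlike [Ian12], we allow agents to bid on cake that they do not value.

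**Definition 2.** The *Nash welfare* of a vector of utilities is its geometric mean. The *Nash ratio* of a random profile is
$$\sup_O\Big(\prod_{i=1}^n\frac{u_i(O_i)}{U_i}\Big)^{1/n},$$
where $O$ ranges over allocations.

# 3 Literature Review

## 3.1 Strategic Cake Cutting

The mechanism of [CLPP13] is truthful for piecewise uniform preferences. By [AY14] it coincides there with the competitive equilibrium from equal incomes, and so maximises Nash welfare. For piecewise constant preferences no deterministic truthful mechanism is proportional [BST23], which makes equilibrium guarantees the natural substitute.

A protocol designed to have envy free equilibria is given in [BCKP16]. The normalised utilitarian mechanism itself is examined in [HST25], which asks how much an agent must know to manipulate it safely.

## 3.2 Markets

The closest results are those of Brânzei, Gkatzelis and Mehta [BGM17], whose measure of inefficiency we adopt. For additive preferences over divisible goods, they place the worst equilibrium Nash ratio of the Nash welfare maximising mechanism between $e^{1/e}\approx1.445$ and 2. They prove the same upper bound for the Trading Post mechanism. Our constant is smaller than these upper bounds, although this does not show that Density Game is the better mechanism. The truthful mechanism of [CGG13] attains a factor of $e$ and discards some of the goods.

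## 3.3 Contests

Density Game is a Colonel Blotto game with a continuum of battlefields. Symmetric multiplayer versions are solved in [BEJ20] and [Jay21]. Using multipliers to split such a game into all-pay auctions is a standard technique [KR21], and the equilibria of a single auction are described in [HR89] and [BKV96].

Liu et al. [LNS+24] treat many players with different positive values for finitely many battlefields, with budgets that need only hold in expectation. They prove that equilibria exist, and our Lemmas 1 and 2 are cake versions of their first two lemmas.

We prove the auction facts that we need, since our ties are arbitrary and some of our agents bid at no cost. We know of no earlier bounds on the envy or Nash welfare of these games.

# 4 Density Game and its Equilibria

## 4.1 Existence

We build an equilibrium from the two-bidder strategies of [HR89], arranged so that every realisation is normalised.

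**Theorem 1.** *Suppose that preferences are piecewise constant, and that ties on uncontested cake, if there is any, go to the agent who values it. Then Density Game has an equilibrium.*

*Proof.* Split the cake into finitely many intervals, called cells, on which every $t_i$ is constant. Given weights $w\in[1,C]^n$, put $v_i=w_it_i$. On a cell let $a\ge b$ be the two largest of the $v_i$, and let $r=b/a$, with $r=0$ if $a=0$. A *duel* is an ordered pair $(i,j)$ of distinct agents with $v_i=a$ and $v_j=b$.

A *schedule* $\theta$ divides the length of each cell among ordered pairs of distinct agents. Per unit of length, charge $b/2$ to the first agent of a pair and $rb/2$ to the second. The total charge $e_i(w,\theta)$ of agent $i$ is continuous.

Map $(w,\theta)$ to the set of $(w',\theta')$ such that $w'\in[1,C]^n$ maximises $\sum_iw'_i(1-e_i(w,\theta))$ and $\theta'$ uses only duels of $w$. This correspondence has a closed graph and non-empty convex values, so by Kakutani's theorem it has a fixed point. There $e_i\le\frac12\int v_i=w_i/2$. Since $e_i>1$ would force $w_i=1$, we have $e_i\le1$, with equality unless $w_i=C$. In particular $b\le2n/|I|$ on each cell $I$.

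Let $C\to\infty$ along a sequence on which $\theta$, every $b$ and every $r$ converge, and $w$ converges in $[1,\infty]^n$. Read $\infty\cdot0$ and $b/\infty$ as 0. In the limit $b$ is finite, $r=b/a$, and $\theta$ uses only duels. Moreover $e_i\le1$, with equality if $w_i<\infty$.

Cut the cells into slices according to $\theta$. To *hedge* on a set, an agent draws $\xi$ uniformly from $[0,b]$, then bids $\xi$ on the left half of the set by length and $b-\xi$ on the right half. On a slice with duel $(i,j)$:

- agent $i$ hedges on the whole slice;
- agent $j$ views the slice as a circle and hedges on a uniformly random arc covering a fraction $r$ of it.

All other bids are zero and all draws are independent. Every realisation of agent $i$'s bids has integral $e_i$. An agent with $w_i=\infty$ adds $(1-e_i)t_i$, so everyone now submits a strategy.

If $w_i=\infty$, then $i$ is first in every duel on the cake they value, and nobody else bids there. Agent $i$ almost surely receives this cake, by the tie breaking rule where $b=0$. Thus $U_i=1$.

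Now let $w_k<\infty$, and let $H(z)$ be the probability that no other bid at a given point exceeds $z$. We claim that $v_kH(z)-z\le(v_k-b)^+$ for all $z\ge0$. We also claim that $v_k$ times the probability that $k$ receives the point, less the expected bid of $k$, equals $(v_k-b)^+$. For $b=0$ this follows from the tie breaking rule. For $b>0$ there are two cases.

Case one: $k$ is first in the duel. Then $H(z)=\min\{1,(a-b+z)/a\}$. The agent wins with probability $1-r/2$ and bids $b/2$ on average.

Case two: $k$ is not first. Then $v_k\le b$ and $H(z)\le z/b$. If second, the agent wins with probability $r/2$ and bids $rb/2$ on average. Otherwise both quantities are zero.

The claims hold in both cases. Integrating them, no strategy gives $k$ more than $\big(1+\int(v_k-b)^+\big)/w_k=U_k$. ∎

**Example 1.** Let three agents value $[0,\frac12]$, $[\frac12,1]$ and $[0,1]$ uniformly. With sincere reports agent 3 gets nothing. The construction with $w=(4,4,4)$ has $b=4$ and $r=\frac12$, and gives these expected values.

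| | $A_1$ | $A_2$ | $A_3$ |
|---|---|---|---|
| $u_1$ | 3/4 | 0 | 1/4 |
| $u_2$ | 0 | 3/4 | 1/4 |
| $u_3$ | 3/8 | 3/8 | 1/4 |

Agent 3 is better off but still envious. The Nash optimal utilities are $(\frac23,\frac23,\frac13)$.

## 4.2 An Auction at Every Point

We return to arbitrary preferences and tie breaking. Given a random profile and a point $x$, define
$$y_i=\Pr[x\in A_i],\qquad m_i=\mathbb E\,s_i(x).$$
Let $F_i$, $H_i$ and $\Phi$ be the distribution functions of $s_i(x)$, $\max_{j\ne i}s_j(x)$ and $\max_js_j(x)$ respectively. We suppress $x$ from the notation. Thus $\sum_iy_i=1$ and $\int m_i=1$, and in an equilibrium $\Phi=F_iH_i$.

Normalisation acts as a budget. The first lemma replaces it with a cost per unit bid.

**Lemma 1.** *In a coarse correlated equilibrium every agent $i$ has a multiplier $\lambda_i\ge0$ such that, with $g_i=\sup_{z\ge0}(t_iH_i(z)-\lambda_iz)$,*
$$U_i\ge\lambda_i+\int g_i.$$
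*In an equilibrium this is an equality. Furthermore, for almost every $x$, we then have $t_iy_i=t_i\,\mathbb EH_i(s_i)$, and $t_iH_i(s_i)-\lambda_is_i=g_i$ almost surely.*

*Proof.* Let $J(B)$ be the supremum of $\int t_iH_i(s)$ over non-negative step functions $s$ with $\int s\le B$. If $B<1$, adding a positive constant turns $s$ into a strategy that wins wherever no other bid exceeds $s$. Hence $J(B)\le U_i$ for $B<1$.

The Hobby–Rice theorem [HR65] states that, given finitely many integrable functions on an interval, some finite union of intervals carries half the integral of each. Apply it to $s$, $s'$, $t_iH_i(s)$ and $t_iH_i(s')$. Using $s$ on that union and $s'$ elsewhere shows that $J$ is midpoint concave. Being non-decreasing, $J$ is concave and continuous on $(0,\infty)$, so $J(1)\le U_i$.

Let $\lambda_i\ge0$ be a supergradient of $J$ at 1. For every non-negative step function $s$,
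$$\int\big(t_iH_i(s)-\lambda_is\big)\le U_i-\lambda_i.$$
This extends to measurable $s$ with finitely many values, since such a function agrees with a step function with the same values outside a set of arbitrarily small measure. Enumerate the non-negative rationals starting from 0, and let $s(x)$ be the best of the first $k$. As $H_i$ is right continuous, the integrand increases to $g_i$ as $k\to\infty$. This proves the inequality.

In an equilibrium, independence gives $y_i\le\mathbb EH_i(s_i)$, so
$$t_iy_i-\lambda_im_i\le\mathbb E\big[t_iH_i(s_i)-\lambda_is_i\big]\le g_i.$$
The left side integrates to $U_i-\lambda_i\ge\int g_i$. Both inequalities are therefore equalities almost everywhere. ∎

Fix the multipliers, and call agent $i$ *sated* if $\lambda_i=0$. A sated agent has $g_i=t_i$ and $U_i=1$. Consequently every agent has $U_i>0$.

For the rest of Section 4, fix an equilibrium and a point at which the conclusions of Lemma 1 hold and every $m_i$ is finite. For an unsated agent define the *value* $v_i=t_i/\lambda_i$ and the *surplus* $\sigma_i=g_i/\lambda_i$. Then $0\le\sigma_i\le v_i$, and
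$$v_iH_i(z)\le\sigma_i+z\ \text{ for all }z\ge0,\text{ with equality almost surely at }z=s_i,\tag{1}$$
$$v_iy_i=\sigma_i+m_i.\tag{2}$$
In particular $s_i\le v_i$ almost surely, and $y_i>0$ whenever $\sigma_i>0$ or $m_i>0$.

**Lemma 2.** *Two agents who value $x$ tie for the highest bid with probability zero. At most one agent has $g_i>0$.*

*Proof.* If $t_i>0$ then $y_i=\mathbb EH_i(s_i)$, so $i$ almost surely wins whenever no bid exceeds theirs. This proves the first statement.

Suppose $g_i,g_j>0$, and let $z_i,z_j$ be the lowest points of the supports of the two bids. Almost surely $H_i(s_i)\ge g_i/t_i$, so $H_i(z_i)>0$ by right continuity. Hence $F_k(z_i)>0$ for every $k\neq i$, and $z_j\le z_i$. By symmetry $z_i=z_j$, and every $F_k$ is positive there. With positive probability all bids are at most $z_i$, and then $i$ and $j$ tie for the highest. This contradicts the first statement. ∎

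## 4.3 Prices

Define the *price* $p$ as the largest value of an unsated agent with zero surplus, or 0 if there is none. By (1),
$$p\,\Phi(z)\le z\quad\text{for all }z\ge0.\tag{3}$$
If nobody is sated, Lemma 2 shows that $p$ is at least the second highest value.

We will use an elementary inequality twice.

**Claim 1.** *Let $X$ have distribution function $F$, let $R$ be bounded, non-negative and non-decreasing, and let $T\le\infty$. Then*
$$\mathbb E[F(X)R(X);X\le T]\ge\tfrac12F(T)\,\mathbb E[R(X);X\le T].$$

*Proof.* We may assume $F(T)>0$ and condition on $X\le T$. Comparison with an independent copy shows that $F(X)$ has conditional mean at least $F(T)/2$. Two non-decreasing functions of one random variable have non-negative covariance. ∎

Taking $X=s_j$, $R=H_j$ and $T=\infty$ gives, for every agent $j$,
$$\mathbb E\,\Phi(s_j)\ge y_j/2.\tag{4}$$

Define the *charge* of agent $j$ by
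$$c_j=\begin{cases}2m_j&\text{if }j\text{ is sated},\\ m_j+\min\{m_j,\sigma_j\}&\text{otherwise.}\end{cases}$$

**Lemma 3.** *If $j$ is unsated and $y_j>0$, then $p\le v_j-\sigma_j$. Every agent satisfies $py_j\le c_j$.*

*Proof.* Let $\bar z$ be the top of the support of $s_j$. By (3) and (1),
$$p\,\Phi(\bar z)\le\bar z\le v_jH_j(\bar z)-\sigma_j=v_j\Phi(\bar z)-\sigma_j.$$
Since $0<y_j\le\Phi(\bar z)\le1$, the first statement follows. With (2) it gives $py_j\le m_j+\sigma_j$ for every unsated $j$. By (3) and (4), $py_j\le2m_j$ for every $j$. ∎

The next lemma is the main step. It bounds what the point could be worth to an agent by the charges incurred there. The difficulty is that sated agents may bid merely to obstruct.

**Lemma 4.** *If $i$ is unsated and values $x$, then*
$$\frac{(v_i-\sigma_i)^2}{v_i}\le m_i+\sum_{j\ne i}c_j.$$

*Proof.* If $\sigma_i=0$, then $c_i=m_i$ and $v_i\le p=\sum_jpy_j\le\sum_jc_j$.

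Suppose $\sigma_i>0$, and write $v=v_i$ and $q=v-\sigma_i$. Let $M$ be the highest bid of a sated agent, and $K$ its distribution function. Let $T$ be the essential supremum of the highest bid of an unsated agent other than $i$. Empty maxima are 0.

Every unsated $j\ne i$ has zero surplus by Lemma 2, so almost surely $s_j=v_jH_j(s_j)\le pK(T)$. With Lemma 3 we obtain
$$T\le pK(T)\le p\le q\le v.$$

For $z\ge T$ we have $K(z)=H_i(z)$, so (1) gives $1-K(z)\ge(q-z)/v$. Therefore
$$\pi:=\Pr[M>T]\ge\frac{q-T}{v},\qquad 2\,\mathbb E(M-T)^+\ge\frac{(q-T)^2}{v}.$$

Let $R$ be the distribution function of the highest unsated bid, so that $\Phi=KR$. Let $y$ be the probability that a sated agent receives $x$. By (3) and Claim 1,
$$2\,\mathbb E[M;M\le T]\ge pK(T)\,\mathbb E[R(M);M\le T]\ge T(y-\pi).$$
Since $\mathbb EM=\mathbb E(M-T)^++T\pi+\mathbb E[M;M\le T]$, the sated agents have total charge at least
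$$2\,\mathbb EM\ge\frac{(q-T)^2}{v}+T\pi+Ty\ge\frac{q(q-T)}{v}+Ty.$$

Each unsated $j\ne i$ has $c_j\ge py_j\ge Ty_j$. By (2), $1-y_i=(q-m_i)/v$. Hence
$$m_i+\sum_{j\ne i}c_j\ge m_i+\frac{q(q-T)}v+\frac{T(q-m_i)}v\ge\frac{q^2}{v}.\qquad∎$$

## 4.4 Comparing Bids

The last two lemmas are needed only for Theorems 4 and 5.

**Lemma 5.** *If $i$ and $j$ are unsated, $v_i>v_j$ and $m_j>0$, then $m_i>m_j$.*

*Proof.* By (2), $v_j$ and $y_j$ are positive. Lemma 3 gives $v_i>v_j\ge p$, so $\sigma_i>0$, and hence $\sigma_j=0$. Let $\bar z$ be the top of the support of $s_j$. By (1),
$$\frac{\bar z}{v_j}\le H_j(\bar z)=\Phi(\bar z)\le H_i(\bar z)\le\frac{\sigma_i+\bar z}{v_i}.$$
By linearity, $z/v_j<(\sigma_i+z)/v_i$ for $0\le z<\bar z$. On the event $s_i<\bar z$, then, (1) almost surely gives $H_j(s_i)<H_i(s_i)$, and so $F_i(s_i)<F_j(s_i)$. This event has positive probability, by $y_j>0$ and Lemma 2. Outside it $F_j(s_i)=1$.

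Thus $F_i(s_i)\le F_j(s_i)$ almost surely, and for every $z$,
$$F_i(z)\le\Pr[F_i(s_i)\le F_j(z)]\le F_j(z).$$
So $s_i$ stochastically dominates $s_j$. The distributions differ, and therefore $m_i>m_j$. ∎

**Lemma 6.** *Suppose nobody is sated, $B>0$, and $v_k\le B$ for every $k\ne j$. Then $v_jy_j\ge v_j-B$. Also $F_j(z)\ge z/B$ on $[0,B]$, and hence $m_j\le B/2$.*

*Proof.* No other bid exceeds $B$, so $\sigma_j\ge v_j-B$, and (2) gives the first statement.

Suppose $F_j(z_0)<z_0/B$ for some $z_0\le B$. Let $z_1=\inf\{z\ge z_0:F_j(z)\ge z/B\}$, which exceeds $z_0$ by right continuity. By (1), every other bid satisfies $s_k\le BF_j(s_k)$, so none lies in $[z_0,z_1)$. Thus $H_j$ is constant there, and by (1) agent $j$ almost surely does not bid in $(z_0,z_1)$.

As $F_j(z_0)<1$, it follows that $z_1$ is finite. Since $F_j(z_1)\ge z_1/B>F_j(z_0)$, agent $j$ bids $z_1$ with positive probability. Then (1) requires $H_j(z_1)>H_j(z_0)$, so the highest other bid also equals $z_1$ with positive probability. Unsated agents place positive bids only on points they value, so this contradicts Lemma 2. ∎

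If all agents are hungry then nobody is sated, since everyone has positive utility. By Lemma 6 a deterministic bid must then be zero. With hungry agents there is therefore no pure equilibrium.

# 5 Fairness of Equilibria

## 5.1 Envy

**Theorem 2.** *In every equilibrium, $\mathbb E\,u_i(A_j)\le2U_i$ for all $i$ and $j$. Consequently $U_i\ge1/(2n-1)$.*

*Proof.* We have $t_i\Phi(z)\le t_iH_i(z)\le g_i+\lambda_iz$. Putting $z=s_j$ and using (4) gives $t_iy_j\le2(g_i+\lambda_im_j)$. Integrate and apply Lemma 1. The second statement follows from $\sum_j\mathbb E\,u_i(A_j)=1$. ∎

## 5.2 Nash Welfare

The constant $\omega$ satisfies $\ln(1/\omega)=1+\omega$ and $0.278<\omega<0.279$.

**Claim 2.** *For $V>0$, $\alpha\ge0$ and $0\le\beta\le1$,*
$$\ln\frac{V}{1+\alpha+\beta}\le\omega\Big(\frac{(V-\alpha)^2}{V}+1-\beta\Big).$$

*Proof.* Case one: $\alpha\le1$. The tangent at $1/\omega$ gives $\ln V\le\omega(V+1)$, and $(V-\alpha)^2/V\ge V-2\alpha$. It suffices to show
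$$\ln(1+\alpha+\beta)\ge\omega(2\alpha+\beta).$$
By concavity we need only check the corners of $[0,1]^2$, where this follows from $\ln2>2\omega$ and $\ln3>3\omega$.

Case two: $\alpha>1$. Put $h=1/\alpha$ and $V=\alpha e^\tau$. Then $(V-\alpha)^2/V=\alpha(e^\tau-2+e^{-\tau})\ge\alpha\tau^2$, and $\tau-\omega\alpha\tau^2\le h/(4\omega)$. It suffices to show
$$\ln\big(1+(1+\beta)h\big)+\omega(1-\beta)-\frac h{4\omega}\ge0.$$
The left side is concave in each of $h$ and $\beta$, so again we check the corners of $[0,1]^2$. For $h=0$ the inequality is clear. For $h=1$, both $\ln2+\omega$ and $\ln3$ exceed $0.9>1/(4\omega)$. ∎

**Theorem 3.** *Every equilibrium of Density Game has Nash ratio at most $e^{2\omega}$.*

*Proof.* Let $O$ be an allocation. We may assume that every $u_i(O_i)$ is positive. Let $\mathcal N$ be the set of unsated agents, and for $i\in\mathcal N$ put
$$V_i=\int_{O_i}v_i,\qquad\alpha_i=\int_{O_i}\sigma_i,\qquad\beta_i=\min\Big\{1,\int_{[0,1]\setminus O_i}\sigma_i\Big\}.$$
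By Lemma 1, $u_i(O_i)/U_i\le V_i/(1+\alpha_i+\beta_i)$. For sated agents $u_i(O_i)/U_i\le1$.

The Cauchy–Schwarz inequality and Lemma 4 give
$$\frac{(V_i-\alpha_i)^2}{V_i}\le\int_{O_i}\Big(m_i+\sum_{j\ne i}c_j\Big).$$
Sum over $i\in\mathcal N$. A sated agent contributes at most 2 to the right side. An unsated agent $j$ contributes at most 1 through $m_j$. The term $\min\{m_j,\sigma_j\}$ is counted only outside $O_j$, so it adds at most $\beta_j$. Hence
$$\sum_{i\in\mathcal N}\Big(\frac{(V_i-\alpha_i)^2}{V_i}+1-\beta_i\Big)\le2n.$$
By Claim 2, $\sum_{i=1}^n\ln\big(u_i(O_i)/U_i\big)\le2\omega n$. ∎

## 5.3 The Bounds are Tight

The loss comes from agents who get nearly all their utility cheaply, and use their bids to hold cake that matters more to others. No choice of equilibrium avoids it.

**Theorem 4.** *For every $\varepsilon>0$ there is a situation with hungry agents and piecewise constant preferences such that, under every tie breaking rule, equilibria exist and each of them has*

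1. *Nash ratio at least $e^{2\omega}-\varepsilon$, and*
2. *agents $i,j$ with $\mathbb E\,u_i(A_j)\ge(2-\varepsilon)U_i$.*

*Proof.* Let $\mu=2\omega/(1+\omega)$ and $k=\lceil\mu n\rceil$, with $n$ large. There are $k$ *commoners* and $n-k$ *owners*. The cake has length $L=2n-k$. It consists of a common slice of length $k$ and a territory of length 2 for each owner. Each territory contains a *cherry*, a slice of length $1/n$.

Commoners value the whole cake uniformly. An owner's density is proportional to $n^3$ on their cherry, to $n$ on the rest of their territory, and to 1 elsewhere. Equilibria exist by Theorem 1. Fix one, and note that nobody is sated.

All commoners have the same constant value $\gamma$, since otherwise Lemma 5 would contradict $\int m_i=\int m_j$. Thus $p\ge\gamma$, and by Lemma 3 commoners have no surplus. Integrating (2), each receives cake of expected length $1/\gamma$. In particular $\gamma\ge k/L\ge\mu/2$. We will show that
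$$1/\gamma\le1+O(1/n).\tag{5}$$

Let $\gamma_j$ be owner $j$'s value outside their territory, and let $B=\max\{\gamma,\max_j\gamma_j\}$. Commoners win with positive probability on a set of positive length, and there $p\le\gamma$ by Lemma 3. Since $p$ is at least the second highest value, at most one owner has $\gamma_j>\gamma$.

If there is such an owner, then on the common slice Lemma 6 gives $y_j\ge1-\gamma/B$ and Lemma 3 gives $m_j\ge\gamma y_j/2$. Integrating over that slice, $1-\gamma/B\le2/(\gamma k)$. Whether or not there is such an owner, then, $B/\gamma\le1+O(1/n)$.

Case one: $B\ge1$. Then (5) is immediate.

Case two: $B<1$. By Lemma 6, the integral of $m_j$ over owner $j$'s territory is at most $B$. So $m_j>0$ on a set of positive length outside it, and Lemma 3 gives $\gamma_j\ge\gamma$. On the territory we therefore have $v_j\ge n\mu/2$, and Lemma 6 gives $y_j\ge1-2/(\mu n)$. The commoners together receive expected length at most $k+4/\mu$, which proves (5).

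Now let $O$ give each owner their cherry and divide the rest equally among the commoners. An owner obtains utility at least $n/(n+4)$, and a commoner obtains length at least $(L-1)/k$. By (5) the Nash ratio is at least
$$\big(1-O(1/n)\big)\Big(\frac{L-1}{k}\Big)^{k/n}\longrightarrow\Big(\frac{2-\mu}{\mu}\Big)^{\mu}=\omega^{-\mu}=e^{2\omega}.$$

Finally, by (5) the owners together receive expected length at least $2(n-k)-O(1)$. Some owner receives at least $2-O(1/n)$, while each commoner receives at most $1+O(1/n)$. This gives the second statement. ∎

## 5.4 Agents with Similar Tastes

The owners above have no close rivals. If everyone has one, the loss disappears.

**Definition 3.** Distinct agents $i$ and $j$ are *$\kappa$-similar*, for $\kappa\ge1$, if $ct_j\le t_i\le\kappa ct_j$ almost everywhere for some constant $c>0$. They are *twins* if they are 1-similar, that is, if $t_i=t_j$ almost everywhere.

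**Theorem 5.** *If every agent is $\kappa$-similar to some other agent, then every equilibrium has Nash ratio at most $\kappa^2$. If every agent has a twin, then in every equilibrium:*

1. *$(U_1,\dots,U_n)$ is the unique vector of expected utilities that maximises Nash welfare among random allocations;*
2. *$\mathbb E\,u_i(A_j)\le U_i$ for all $i$ and $j$;*
3. *the realised allocation is almost surely Pareto efficient.*

*Proof.* Nobody is sated, since an agent similar to a sated one would have utility zero.

If $i$ and $j$ are $\kappa$-similar, then $c'v_j\le v_i\le\kappa c'v_j$ for some $c'>0$. Were $c'>1$, Lemma 5 would give $m_i>m_j$ almost everywhere that $m_j>0$, contradicting $\int m_i=\int m_j=1$. Hence $v_i\le\kappa v_j$. So the two highest values $a\ge b$ satisfy $a\le\kappa b$ almost everywhere.

At a point with $a>0$, choose $i$ with $v_i=a$. No other agent has positive surplus, for that would give $\sigma_i=0$ and $p=a$, contradicting Lemma 3. Also $v_i-\sigma_i\ge b$: this is clear if $\sigma_i=0$, and otherwise follows from Lemma 3 and $p\ge b$. Lemma 4 now yields
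$$a/\kappa^2\le b^2/a\le\sum_jm_j.$$
Since $U_i\ge\lambda_i$, every allocation $O$ satisfies
$$\sum_i\frac{u_i(O_i)}{U_i}\le\sum_i\int_{O_i}v_i\le\int a\le\kappa^2n.\tag{6}$$
The inequality of arithmetic and geometric means bounds the Nash ratio by $\kappa^2$.

Let $\kappa=1$. Inequality (6) extends to random allocations by taking expectations. Statement 1 follows from the same inequality of means and its equality case.

Moreover $p=a=b$. By Lemma 3 all surpluses vanish, and $y_j>0$ only if $v_j=a$. Thus $U_i=\lambda_i$ and $ay_j=m_j$, so
$$\mathbb E\,u_i(A_j)\le\lambda_i\int ay_j=U_i.$$
Finally, by Fubini's theorem the realised allocation almost surely gives almost every point to an agent of highest value. It then maximises $\sum_iu_i(A_i)/\lambda_i$, and so is Pareto efficient. ∎

By [AY14], for piecewise uniform preferences in which every agent has a twin, these are the utilities of the mechanism of [CLPP13]. They are therefore also the equilibrium utilities of Length Game found in [Ian12].

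## 5.5 Correlated Play

Agents who adjust their reports by no-regret learning approach the set of coarse correlated equilibria, in which bids need not be independent. A constant guarantee survives.

**Theorem 6.** *Every coarse correlated equilibrium has Nash ratio at most $e^{2/e}$. No smaller constant holds for all $n$.*

*Proof.* Define $v_i,\sigma_i,V_i,\alpha_i$ as before, using Lemma 1. The inequality in (1) holds by the definition of $\sigma_i$. So wherever an unsated agent $i$ values the cake,
$$\sum_jm_j\ge\int_0^\infty(1-H_i(z))\,dz\ge\frac{(v_i-\sigma_i)^2}{2v_i}.$$
By Cauchy–Schwarz, the numbers $d_i=(V_i-\alpha_i)^2/V_i$ sum to at most $2n$. Since $u_i(O_i)/U_i\le\rho_i:=V_i/(1+\alpha_i)$, it suffices to show $d_i\ge e\ln\rho_i$. We drop the index and assume $\rho>1$.

If $\rho\ge2$, then $V-\alpha\ge\rho(1+\alpha/2)$, so $d\ge\rho\ge e\ln\rho$.

If $\rho<2$, then $V-\alpha=1+(\rho-1)(1+\alpha)$, whose square is at least $4(\rho-1)(1+\alpha)$. So $d\ge4(1-1/\rho)$. This is concave in $\ln\rho$ and is at least $e\ln\rho$ at $\rho=1$ and $\rho=2$, hence also in between.

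For tightness, let $N\ge5$, $n=2N+4$ and $\ell=2(N-1)/(N+3)$. The cake consists of two regions, each made of $N$ slots of length $\ell$, and a private slice for each agent. Form two teams of $N$ agents, leaving four agents over. In team $h$, some $k=\lfloor2N/e\rfloor$ agents value only region $h$, uniformly. Everyone else values only their private slice.

With probability $1/\ell$ each team is sent to its own region, and otherwise the teams are swapped. The members of a team are assigned to the slots by a uniformly random bijection. Each divides their slot into $N$ equal parts and bids $2/N,3/N,\dots,(N+1)/N$ on them in uniformly random order. These bids have integral $1-1/N$.

The four remaining agents each cover a different half of a region with the constant bid $(N+3)/N^2$. This lies in $[1/N,2/N)$ and also has integral $1-1/N$. Every agent spreads the remaining $1/N$ over their private slice.

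Agents who value a private slice have utility 1. An agent who values a region receives expected length 1 of it. At any point of that region this agent faces $H_i(z)=0$ for $z<1/N$. For $z\ge1/N$, the agent holds the slot with probability at most $1/N$, and another holder bids at most $z$ with probability at most $z-1/N$. Thus $H_i(z)\le z$ for all $z$, and no fixed strategy wins more than length 1 of the region in expectation. The profile is therefore a coarse correlated equilibrium.

Keeping the private slices with their agents, and dividing each region equally among those who value it, shows that the Nash ratio is at least $(N\ell/k)^{2k/n}$. This tends to $e^{2/e}$. ∎

# 6 Conclusion

The fairness of Length Game is not peculiar to uniform preferences. In equilibrium, the normalisation of reports acts as an equal budget, and the utilitarian mechanism behaves approximately like a market. When every agent has a twin, the expected utilities are exactly Nash optimal. In general the worst loss is a factor of $e^{2\omega}$.

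Some questions remain. Our bounds on envy and Nash welfare concern expected utilities, and are tight only as the number of agents grows. We have proved existence only for piecewise constant preferences, with a condition on ties over uncontested cake. For correlated equilibria, Theorems 4 and 6 place the worst Nash ratio between $e^{2\omega}$ and $e^{2/e}$, and we do not know its value.
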